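# A Minimax Approach to Stratified Learning with Arbitrarily Many Strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existing generative theory for stratified spaces, which are unions of manifolds of varying dimensions, assumes a fixed number of strata, weights bounded away from zero and a single noise level. We remove these restrictions. For finite or infinite sequences of weights, we determine the minimax rate in Wasserstein-1 and total variation distance up to logarithmic factors. The strata may intersect in any way, and each carries its own unknown Gaussian noise. An estimator built from sparse mixtures of polynomial experts attains the rate adaptively. With $K$ strata of dimension $d\ge2$, the effective sample size is $n/K$ until the strata crowd the ambient space. With no bound on $K$, the rate for $\beta$-smooth strata with $\alpha$-smooth densities in $\mathbb R^D$ is
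$$n^{-1/(D-d+d/\beta)}+n^{-(1+s)/(D+2s)},\qquad s=\min\{\alpha,\tfrac d2(1-\tfrac1\beta)\},$$
with or without noise. We also find the exact power-law decay of the weights at which infinitely many strata become as easy to learn as one.

## 1 Introduction

The statistical theory of generative models explains their success on high-dimensional data mainly through the manifold hypothesis. Suppose the data have an $\alpha$-smooth density on an unknown, sufficiently smooth manifold of dimension $d\ge2$. The minimax Wasserstein-1 rate is then $n^{-(\alpha+1)/(2\alpha+d)}$ up to logarithms, whatever the ambient dimension (Divol, 2022; Tang and Yang, 2023; Stéphanovitch, 2024). Diffusion models attain this rate (Tang and Yang, 2024; Fu et al., 2026), and likelihood methods also adapt to the intrinsic dimension (Chae et al., 2023).

Many datasets are better described by a union of manifolds (Brown et al., 2022). When the components correspond to object classes or molecular conformations, they are numerous and most of them are rare. A rate whose constant depends on the number of components and on the smallest weight says little about such data.

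Earlier work on unions treats the number of components as fixed. Aamari and Berenfeld (2024) estimate layers, dimensions and tangent spaces. Chakraborty and Nguyen (2026) study mixtures concentrated near affine spaces, and Chen and Li (2026) study multi-manifold clustering. The closest work is that of Martinez, Tang and Lin (2026). For a fixed number of strata, weights bounded below and common noise $\mathcal N(0,\sigma^2I_D)$, they prove that a diffusion model learns the law of the data at the Wasserstein rate
$$n^{-1/2}+\sum_{k}\min\big\{\sigma^{1-d_k/2}n^{-1/2},\ n^{-(\alpha_k+1)/(2\alpha_k+d_k)}\big\},\tag{1.1}$$
up to logarithms. They give no lower bound. They leave open the cases of a growing number of strata, of small weights, and of anisotropic noise that varies across strata.

These cases cannot be settled by tracking constants in (1.1), because three new effects appear.

- Rare strata can be *masked* by heavier ones.
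- Numerous strata *crowd* the space, so mass misplaced on one stratum can be moved cheaply to a neighbor.
- Overlapping strata *interfere*. Perturbations of strata with different orientations partly cancel, but they remain separate unknowns.

We obtain one formula that accounts for all three, with matching upper and lower bounds (Theorems 5–7). It shows that (1.1) is optimal. It also shows that geometry remains useful when there are more strata than observations. The rate is then governed by the codimension and by an effective smoothness that arises from square-root cancellation (Theorem 11).

The proofs build on several known ideas. The upper bound uses Maurey's sampling argument (Pisier, 1981; Barron, 1993), polynomial pieces as in Arias-Castro et al. (2010), and moment matching for Gaussian mixtures (Ghosal and van der Vaart, 2001; Saha and Guntuboyina, 2020). It also uses minimum-distance selection (Yatracos, 1985) and a multiscale bound on $W_1$ in the spirit of Niles-Weed and Berthet (2022) and Oko et al. (2023). The lower bound is an Assouad-type argument with oriented packets resembling curvelets (Candès and Donoho, 2004). Nearly orthogonal ridge functions play a similar role for shallow networks in Siegel and Xu (2024).

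Section 2 introduces the model. Section 3 defines the rate and treats the ambient density. Section 4 gives the Wasserstein bound and the lower bounds, Section 5 evaluates the rate, and Section 6 discusses what remains open. All proofs are in the appendices.

## 2 Stratified Spaces and Mixtures of Experts

### 2.1 Geometric Setup

Fix $D\ge2$ and $L\ge1$. A *type* is a triple $(d,\alpha,\beta)$ with $1\le d<D$, $\beta\ge2$ and $0\le\alpha\le\beta-1$. Its codimension is $m=D-d$. We write $C^s$ for the usual Hölder norm, with $C^0$ the supremum norm.

**Assumption 1 (Regularity of Strata).** A stratum of type $(d,\alpha,\beta)$ carries a probability measure that is a sum of at most $L$ *patches* $\gamma_\#(\rho(v)\,dv)$. Here $\gamma:[0,1]^d\to\mathbb R^D$ and $\rho:[0,1]^d\to[0,\infty)$ satisfy
$$\|\gamma\|_{C^\beta}\le L,\qquad \|\rho\|_{C^\alpha}\le L,\qquad |\gamma(v)-\gamma(v')|\ge|v-v'|/L .$$

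**Remark 1.** By a partition of unity, this covers the strata of Martinez et al. (2026): closed $\beta$-smooth manifolds of positive reach with $\alpha$-smooth densities. It also allows boundaries, corners and vanishing densities. Nothing is assumed about the relative position of different strata.

### 2.2 Probabilistic Setup

The strata are grouped into $I$ *layers*, and all strata in layer $\ell$ have type $(d_\ell,\alpha_\ell,\beta_\ell)$. Layer $\ell$ has weights $\omega_{\ell,1}\ge\omega_{\ell,2}\ge\dots\ge0$, and all weights together sum to one. We observe $n\ge3$ independent, unlabeled samples from
$$P=\sum_{\ell=1}^I\sum_{k\ge1}\omega_{\ell,k}\;Q_{\ell,k}*\mathcal N(0,\Sigma_{\ell,k}),$$
where each $Q_{\ell,k}$ satisfies Assumption 1.

**Assumption 2 (Noise).** For some $\sigma\in[0,1]$, every covariance satisfies $\sigma^2I_D\preceq\Sigma_{\ell,k}\preceq L^2I_D$.

Let $\mathcal P(\omega,\sigma)$ be the set of these laws. For $\sigma=0$ it includes noiseless data and singular covariances. The weights will enter the rate through the nonincreasing profile
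$$\Omega_{\ell,k}=\sum_{j\ge1}\min\{\omega_{\ell,j},\omega_{\ell,k}\}.$$
The next assumption is used only for lower bounds.

**Assumption 3 (Layers).** Each layer has total mass $\Omega_{\ell,1}\ge c_0>0$.

**Remark 2.** Assumption 3 is automatic for a single layer, and it does not bound any individual weight from below.

Let $\bar\beta$ be a known upper bound on the $\beta_\ell$. Constants $c,C$ may depend on $D,L,\bar\beta,c_0$ and the list of types, but never on $n,\omega,\sigma$. The symbols $\lesssim$ and $\asymp$ hide such constants. The symbol $\approx$ also hides powers of $\log n$, for large $n$. We write $\phi_t$ for the density of $\mathcal N(0,t^2I_D)$.

### 2.3 Polynomial Expert Sieve

An *expert* is a function
$$z\mapsto\int_{[0,1]^D}\mathcal N(z;\gamma(v),\Sigma)\,\rho(v)\,dv .$$
Here $\gamma$ and $\rho$ are polynomials of degree at most $\bar\beta$ with coefficients in $[-n,n]$, and $n^{-2\bar\beta}I_D\preceq\Sigma\preceq nI_D$. The polynomials may ignore some variables, and $\rho$ may take either sign.

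An expert depends on boundedly many parameters, and this dependence is $n^C$-Lipschitz in $L^1$. The experts therefore have an $n^{-2}$-net $\mathcal E_n$ in $L^1$ with $\log|\mathcal E_n|\le C\log n$. The sieve $\mathcal G_n$ consists of all sums of between $1$ and $n$ elements of $\mathcal E_n$.

## 3 Sparse Mixtures of Experts: the Ambient Density

### 3.1 The Rate at a Given Resolution

Consider a stratum at resolution $t\le1$, and a piece of it of diameter $u\in[t,t^{1/\beta}]$. Beyond its polynomial part, the density on this piece can vary by $u^\alpha$ and the position by $u^\beta$. After smoothing at scale $t$, the relative size of these changes is
$$A=A(u,t)=\max\{u^\alpha,\ u^\beta/t\}\le1 .$$
For $k$ strata of total mass $\Omega$, define
$$e_n(k,\Omega,t)=\max_{t\le u\le t^{1/\beta}}\min\left\{\Omega A,\ \Big(\frac{k}{nu^d}\Big)^{1/2},\ \Big(\frac{\Omega^2A^2}{nu^dt^m}\Big)^{1/4},\ \Big(\frac1{nt^D}\Big)^{1/2}\right\}.\tag{3.1}$$
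The four entries are the costs of four strategies: ignoring the pieces, estimating all of them, replacing them by a random subsample, and ignoring the geometry.

Let $e_n^{(\ell)}$ denote (3.1) for the type of layer $\ell$. Our two rates are
$$\varepsilon_n(\omega,t)=\max_\ell\sup_{k\ge1}e^{(\ell)}_n(k,\Omega_{\ell,k},t),\qquad r_n(\omega,\sigma)=\sup_{t\in(0,1],\ t\ge\sigma}t\,\varepsilon_n(\omega,t).$$
Taking $k=1$ and $u=t^{1/\beta}$ in the heaviest layer gives the left inequality in
$$n^{-1/2}/I\le\varepsilon_n(\omega,t)\le1.\tag{3.2}$$

### 3.2 Convergence in Total Variation

The first lemma compresses a mixture of possibly infinitely many strata into few experts.

**Lemma 3.** *Let $n^{-\bar\beta}\le t\le1$, let $p$ be the density of $P\in\mathcal P(\omega,t)$, and put $\varepsilon=\varepsilon_n(\omega,t)$. There is a sum $g$ of at most $Cn\varepsilon^2\log^{2D}n$ experts with $\|g-p\|_1\le C\varepsilon\log^2n$.*

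The second lemma selects the number of experts from the data.

**Lemma 4.** *There is a density estimator $\hat p$, depending only on $n,D,\bar\beta$, such that for every density $p$ and every sum $g$ of $M\ge1$ experts,*
$$\mathbb E\|\hat p-p\|_1\le6\|g-p\|_1+C\sqrt{M\log n/n}.$$

Combining them gives the following.

**Theorem 5.** *For all $\omega$ and all $\sigma\in[n^{-\bar\beta},1]$,*
$$\sup_{P\in\mathcal P(\omega,\sigma)}\mathbb E\|\hat p-p\|_1\le C\,\varepsilon_n(\omega,\sigma)\log^{D+1}n .$$

## 4 Minimax Rates for Stratified Learning

### 4.1 Convergence in $W_1$

When $\sigma=0$ the law may have no density, so we estimate it at all noise levels at once. Put $t_j=2^{-j/2}$ for $0\le j\le j_*=\lfloor2\log_2n\rfloor$. Add independent $\mathcal N(0,t_j^2I_D)$ noise to the sample and apply Lemma 4, obtaining $\hat p_j$. With $w_0=\log n$ and $w_j=t_j$ for $j\ge1$, define
$$\Delta(P')=\sum_{j=0}^{j_*}w_j\,\|P'*\phi_{t_j}-\hat p_j\|_1 .$$
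Enumerate the finitely supported probability measures on $B(0,\log n)$ with rational atoms and weights. Let $\hat P$ be the first one that comes within $1/n$ of the infimum of $\Delta$ over this family.

**Theorem 6.** *For all $\omega$ and all $\sigma\in[0,1]$,*
$$\sup_{P\in\mathcal P(\omega,\sigma)}\mathbb E\,W_1(\hat P,P)\le C\,r_n(\omega,\sigma)\log^{D+2}n .$$

Apart from $\bar\beta$, the estimator uses no information about the strata, the weights or the noise.

### 4.2 Matching Lower Bounds

From now on we assume $L\ge L_0$, where $L_0$ depends only on $D$ and the types.

**Theorem 7.** *For all $\omega$ satisfying Assumption 3 and all $\sigma\in[0,1]$,*
$$\inf_{\tilde P}\sup_{P\in\mathcal P(\omega,\sigma)}\mathbb E\,W_1(\tilde P,P)\ge\frac{c\,r_n(\omega,\sigma)}{\sqrt{\log n}}.$$
*If $\sigma\ge n^{-\bar\beta}$, then also*
$$\inf_{\tilde p}\sup_{P\in\mathcal P(\omega,\sigma)}\mathbb E\|\tilde p-p\|_1\ge\frac{c\,\varepsilon_n(\omega,\sigma)}{\sqrt{\log n}} .$$
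*The infima run over all estimators, including those that know $\omega$ and $\sigma$.*

**Remark 8.** The proof uses only closed manifolds with reach and densities bounded below, and only isotropic covariances. When the nonzero weights within each layer are equal, it uses one common covariance $t^2I_D$ with $t\in[\sigma,1]$. Equal weights maximize $r_n$ when the mass and the number of strata of each layer are given. So the theorems also give the worst-case rate over weights in the model of Martinez et al. (2026), with a common unknown noise level in $[\sigma,1]$, for every number of strata.

## 5 Dependence on the Number of Strata and the Weights

### 5.1 A Fixed Number of Strata

**Corollary 9.** *Suppose the number of strata is fixed, the weights are at least $c_0$, and all covariances equal $\sigma^2I_D$ for a known $\sigma\in[0,1]$. Then the minimax $W_1$ risk equals (1.1) up to logarithmic factors.*

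The diffusion estimator of Martinez et al. (2026) is therefore nearly minimax at every such noise level.

In the rest of this section there is one layer, and we write
$$\kappa=\frac{\alpha+1}{2\alpha+d},\qquad d_\infty=D-d+\frac d\beta,\qquad s=\min\Big\{\alpha,\ \frac d2\Big(1-\frac1\beta\Big)\Big\}.$$

### 5.2 A Growing Number of Strata

Let $R_{n,K}$ be the minimax $W_1$ risk over the union of the classes $\mathcal P(\omega,0)$ with at most $K$ nonzero weights. Theorems 6 and 7 give $R_{n,K}\approx\sup_tt\,e_n(K,1,t)$ for every $K$. Put $K_1=n^{m/(m+2\alpha+d)}$ and $K_2=n^{m/d_\infty}$.

**Corollary 10.** *(i) If $d\ge2$ and $K\le K_1$, then $R_{n,K}\approx(K/n)^\kappa$.*

*For (ii) and (iii), assume $\alpha>0$ and $m\ge2+d/\alpha+4\beta/d$.*

*(ii) If $K_1\le K\le K_2$, then*
$$R_{n,K}\approx K^{-1/m}(K/n)^{\alpha/(2\alpha+d)}+(K^{1-2/m}/n)^{\beta/(2\beta+d)}.$$

*(iii) If $K\ge K_2$, then $R_{n,K}\approx n^{-1/d_\infty}$.*

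*The rates in (i) and (iii) are also minimax for noiseless data.*

At $K_1$, the spacing $K^{-1/m}$ between evenly spread strata reaches the bandwidth that is optimal for each of them. At $K_2$, it reaches the accuracy with which a stratum can be located.

### 5.3 No Bound on the Number of Strata

**Theorem 11.** *For every type, the minimax $W_1$ risk over all finite or countable noiseless mixtures of strata is*
$$\approx\ n^{-1/d_\infty}+n^{-(1+s)/(D+2s)} .$$
*The same holds over the union of all the classes $\mathcal P(\omega,0)$.*

For $D\ge3$ and $\alpha>0$ this is polynomially faster than the unstructured rate $n^{-1/D}$, even though no two observations need lie on the same stratum.

For example, take $D=3$, $\alpha=1$ and $\beta=2$. Arbitrary mixtures of curves are then learned at rate $n^{-5/14}$, and arbitrary mixtures of surfaces at rate $n^{-3/8}$. For hypersurfaces with $\beta\ge d$ and $\alpha\ge d/2$, the exponent exceeds $1/4$ in every dimension.

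### 5.4 Power-Law Weights

**Corollary 12.** *Let $d\ge3$ and $\omega_k\propto k^{-\zeta}$ for $k\ge1$, with $\zeta>1$. The minimax $W_1$ risk over $\mathcal P(\omega,0)$ is $\approx n^{-\kappa}$ if*
$$\zeta\ge1+\frac{\alpha+1}{d-2}.$$
*Otherwise it is larger by a power of $n$. If the labels are observed, the rate $n^{-\kappa}$ is attainable up to logarithms as soon as $\zeta>1+(\alpha+1)/(d+\alpha-1)$.*

Between the two thresholds, missing labels have a polynomial cost because of masking.

## 6 Discussion

The difficulty of learning a stratified distribution depends on the weights only through the profile $\Omega_{\ell,k}$. Neither a minimum weight nor a separation condition is needed to attain the optimal rate. Intrinsic dimension governs the rate when the strata are few, while codimension and interference govern it when they are many.

Two limitations remain. First, the general lower bound lets the noise be chosen unfavorably. If the data are known to be noiseless, Theorem 6 still applies, but we have proved it sharp only in Corollary 9, Corollary 10(i) and (iii), and Theorem 11. For unequal weights, the lower bound uses noise levels that differ between strata. Second, the estimator searches an exponentially large sieve. We do not know whether score matching, or any polynomial-time method, attains $r_n$ in all regimes.

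## Appendix A. Proofs for Section 3

By (3.2), we may assume in all upper bounds that $n$ exceeds a constant.

### A.1 Proof of Lemma 3

We first record a standard moment-matching bound.

**Lemma 13.** *Let $\mu$ be a finite positive measure on a closed ball of radius $Ct$, and let $\Sigma\succeq t^2I_D$. There is a positive measure $\mu'$ on that ball, with the same mass and $O(\log^Dn)$ atoms, such that*
$$\|(\mu-\mu')*\mathcal N(0,\Sigma)\|_1\le n^{-2}\mu(\mathbb R^D).$$

*Proof.* Convolution contracts $L^1$. So we may take $\Sigma=t^2I_D$, and then assume that $t=1$, the ball is centered at $0$ and $\mu$ has unit mass. By Carathéodory's theorem, $O(J^D)$ atoms match all moments of degree at most $J$.

Use the Hermite expansion $\phi_1(z-w)=\phi_1(z)\sum_\iota H_\iota(z)w^\iota/\iota!$ and the bound $\|H_\iota\phi_1\|_1\le\sqrt{\iota!}$. The error is at most $2\sum_{|\iota|>J}C^{|\iota|}/\sqrt{\iota!}\le C'2^{-J}$. Take $J\asymp\log n$. ∎

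**Case 1: $(nt^D)^{-1/2}\le\varepsilon$.** Write $P=\mu*\phi_t$. The measure $\mu$ has mass $O(n^{-2})$ outside $B(0,\log n)$. Cover this ball by $O((\log n/t)^D)$ disjoint cubes of side $t$ and apply Lemma 13 to each. This uses $O(t^{-D}\log^{2D}n)$ experts, and $t^{-D}\le n\varepsilon^2$.

**Case 2: $(nt^D)^{-1/2}>\varepsilon$.** Let $k_*$ be the least power of two with $k_*\ge n$. Split each layer into the blocks $\{k,\dots,2k-1\}$ for $k=1,2,4,\dots,k_*/2$, and the last block $\{k_*,k_*+1,\dots\}$. The block starting at $k$ has mass at most $\Omega=\Omega_{\ell,k}$.

Fix a block. By the definition of $\varepsilon$, each $u\in[t,t^{1/\beta}]$ satisfies at least one of
$$\text{(a) }\Omega A\le\varepsilon,\qquad\text{(b) }ku^{-d}\le n\varepsilon^2,\qquad\text{(c) }\frac{\Omega^2A^2}{u^dt^m}\le n\varepsilon^4 .$$
For the last block, (b) forces $\varepsilon\ge1$ and hence implies (a).

*Decomposition of a patch.* Let $j_0\le j_1$ be the least nonnegative integers with $2^{-j_0}\le t^{1/\beta}$ and $2^{-j_1}\le t$. Let $\mathcal D_j$ be the dyadic cubes of side $2^{-j}$ in $[0,1]^d$, and let $c^+$ denote the parent of $c$. For a patch $(\gamma,\rho)$, let $\gamma_c,\rho_c$ be its Taylor polynomials at the center of $c$. Put
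$$\mu_c=\gamma_\#(\rho1_c),\qquad \mu_c^{c'}=(\gamma_{c'})_\#(\rho_{c'}1_c)\quad\text{for }c\subset c'.$$
Then
$$\gamma_\#\rho=\sum_{c\in\mathcal D_{j_0}}\mu_c^c+\sum_{j=j_0+1}^{j_1}\sum_{c\in\mathcal D_j}(\mu_c^c-\mu_c^{c^+})+\sum_{c\in\mathcal D_{j_1}}(\mu_c-\mu_c^c).$$
Call each of these $O(\log n)$ sums over $c$ a *stage*, and each summand a *piece*.

Let $\nu$ be a piece at level $j$, and put $u=\max\{2^{-j},t\}$. Then $u\asymp2^{-j}$ and $u\in[t,t^{1/\beta}]$. On $c$, the maps involved are within $Cu^\beta\le Ct$ of $\gamma$, and the densities are within $Cu^\alpha$ of $\rho$. The mean value theorem gives
$$|\nu*\phi_t(z)|\le CA\,t^{-D}\int_ce^{-|z-\gamma(v)|^2/(4t^2)}dv.\tag{A.1}$$
This also holds in the first stage, because $A\ge2^{-\beta}$ there.

If $v_0$ minimizes $|z-\gamma(v)|$, then $|z-\gamma(v)|\ge|v-v_0|/(2L)$ for all $v$. So the integral in (A.1) is $O(t^d)$, and $\|\nu*\phi_t\|_\infty\le CAt^{-m}$.

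Introduce the Hilbert norm $\|f\|_*^2=\int(1+|z|)^{2D}f^2$, which satisfies $\|f\|_1\le C\|f\|_*$. Integrating (A.1), and using the supremum bound for the second inequality, we get
$$\|\nu*\phi_t\|_1\le CAu^d,\qquad\|\nu*\phi_t\|_*^2\le CA^2u^dt^{-m}.$$
By Minkowski's inequality, a further convolution with $\mathcal N(0,\Sigma-t^2I_D)$ changes only the constants.

*Compression of a stage.* Sum one stage over all patches of the block, with their weights and noise. The result has the form $\sum_r\lambda_rg_r$. Here $\lambda_r$ is $2^{-jd}$ times a stratum weight, and $g_r$ is $2^{jd}$ times a smoothed piece. Thus
$$\bar\lambda:=\sum_r\lambda_r\le L\Omega,\qquad\|g_r\|_1\le CA,\qquad\|g_r\|_*^2\le\frac{CA^2}{u^dt^m}.$$
We use the first of the following that applies.

- Under (a), discard the stage. The $L^1$ error is at most $C\varepsilon$.
- Under (b), keep all of its $O(ku^{-d})=O(n\varepsilon^2)$ pieces.
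- Under (c), draw $M'=\lceil n\varepsilon^2\rceil$ independent indices $r_i$ with probabilities $\lambda_r/\bar\lambda$. The sum $(\bar\lambda/M')\sum_ig_{r_i}$ is unbiased. Its mean squared error in $\|\cdot\|_*$ is at most $C\Omega^2A^2/(u^dt^mM')\le C\varepsilon^2$. Keep a realization that achieves this bound.

In each case, using (3.2), we retain $O(n\varepsilon^2)$ pieces with coefficients of bounded sum, and the $L^1$ error is $O(\varepsilon)$.

After rescaling $c$ to the unit cube, each retained term $\mu_c^{c'}$, with its coefficient and noise, is one expert. Each retained term $\mu_c$ of the last stage lies in a ball of radius $Ct$. Lemma 13 replaces it by $O(\log^Dn)$ experts, with total error $O(n^{-2})$ per block.

There are $O(\log n)$ blocks with $O(\log n)$ stages each. The total error is $O(\varepsilon\log^2n)$, and the number of experts is $O(n\varepsilon^2\log^{D+1}n)$. ∎

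### A.2 Proof of Lemma 4

For $g\in\mathcal G_n$, let $M(g)$ be its least number of terms, and put $\operatorname{pen}(g)=C_0\sqrt{M(g)\log n/n}$. Let $s_{gg'}=\operatorname{sign}(g-g')$, and let $P_n$ be the empirical measure.

At most $n^{CM}$ elements have $M(g)=M$. For large $C_0$, Hoeffding's inequality and a union bound therefore show that, with probability at least $1-1/n$,
$$|(P_n-P)s_{gg'}|\le\operatorname{pen}(g)+\operatorname{pen}(g')\quad\text{for all }g,g'\in\mathcal G_n.$$
Let $\hat g$ minimize
$$T(g)=\max_{g'}\Big\{\Big|\int s_{gg'}\,g-P_ns_{gg'}\Big|-\operatorname{pen}(g')\Big\}+2\operatorname{pen}(g).$$
On the event above, $T(g)\le\|g-p\|_1+3\operatorname{pen}(g)$ for every $g\in\mathcal G_n$. Moreover,
$$\|\hat g-g\|_1=\int s_{\hat gg}(\hat g-g)\le T(\hat g)+T(g)\le2T(g).$$
Hence $\|\hat g-p\|_1\le3\|g-p\|_1+6\operatorname{pen}(g)$.

Let $\hat p$ be the normalized positive part of $\hat g$, or $\phi_1$ if that part vanishes. This at most doubles the error, and the error of $\hat p$ never exceeds $2$. Finally, a sum of $M\le n$ experts is within $1/n$ of an $M$-term element of $\mathcal G_n$. For $M>n$ the claim is trivial. ∎

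## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 6

Let $f$ be 1-Lipschitz with $f(0)=0$. Then $\|f-f*\phi_t\|_\infty\le t\sqrt D$. Since $t_{j-1}^2=2t_j^2$,
$$f=(f-f*\phi_{t_{j_*}})+\sum_{j=1}^{j_*}(f-f*\phi_{t_j})*\phi_{t_j}+f*\phi_1 .$$
Integrate against $\hat P-P$. The last term gives the integral of $f$ against $(\hat P-P)*\phi_1$, to which the region $|z|>2\log n$ contributes $O(1/n)$ by Gaussian tails. Therefore
$$W_1(\hat P,P)\le\frac Cn+C\sum_jw_j\|(\hat P-P)*\phi_{t_j}\|_1\le\frac Cn+C\big(\Delta(\hat P)+\Delta(P)\big).$$

The law $P$ has mass $O(n^{-2})$ outside $B(0,\log n)$. Conditioning it on this ball and discretizing shows that $\Delta(\hat P)\le\Delta(P)+C/n$.

Finally, $P*\phi_{t_j}$ belongs to $\mathcal P(\omega,t_j\vee\sigma)$ with $L+1$ in place of $L$. Theorem 5 gives
$$\mathbb E\Delta(P)\le C\log^{D+1}n\sum_jw_j\,\varepsilon_n(\omega,t_j\vee\sigma)\le C\,r_n(\omega,\sigma)\log^{D+2}n .$$
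The terms $C/n$ are absorbed by (3.2). ∎

### B.2 Proof of Theorem 7

Fix a layer and drop its index. Write $z=(x,y)\in\mathbb R^d\times\mathbb R^m$, and let $e$ be the first basis vector of $\mathbb R^m$. Fix a smooth closed convex hypersurface of $\mathbb R^d\times\mathbb Re$ that contains the face $[-1,3]^d\times\{0\}$. Let $Q_0$ be its uniform law, with density $q_0$.

Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $|\psi|\le1$. A large constant $\Lambda\ge2$ and a small constant $a_0\le1/2$ will be chosen below.

**The family of laws.** Let $0<t\le u\le t^{1/\beta}$, and let $J,J'\ge0$ be integers. A *sheet* is a pair $(\theta,b)$ with
$$\theta\in\frac{\Lambda t}u\{0,\dots,J'\}^d,\qquad b\in\Lambda t\{-2J,\dots,2J\}^m .$$
There are $N=(J'+1)^d$ slopes and $G=(4J+1)^m$ offsets. We require
$$Gt^m\le1,\qquad|\theta|\le1,\qquad0\le\theta\cdot x\le\Lambda t(J+2)\ \text{ for }x\in[0,2]^d.\tag{B.1}$$

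The sheet $(\theta,b)$ carries the image of $Q_0$ under $(x,y)\mapsto(x,y+b+(\theta\cdot x)e)$. It is assigned to a set of strata of total weight $\pi_{\theta,b}$, and different sheets receive disjoint sets. Fix $\lambda>0$ such that, for every sheet,
$$a_{\theta,b}:=\lambda/\pi_{\theta,b}\le a_0A(u,t).\tag{B.2}$$

A *packet* is a triple $i=(\theta,b,c)$ with $|b|_\infty\le\Lambda tJ$ and $c\in\Lambda u\mathbb Z^d\cap[0,1]^d$. There are $H\asymp NGu^{-d}$ packets. Write $\pi_i,a_i$ for the values on the sheet of $i$, and define
$$T_i(v,w)=\big(c+uv,\ b+(\theta\cdot(c+uv))e+tw\big).$$
Define probability measures $\mu_a$ on $[0,1]^d\times\mathbb R^m$ as follows.

- *Density packets*, when $A=u^\alpha$: $\mu_a=(1+a\psi(v))\,dv\otimes\delta_0$.
- *Geometric packets*, when $A=u^\beta/t$: $\mu_a$ is the law of $(V,a\psi(V)e)$ for uniform $V$.

The part of the sheet's face above $c+[0,u]^d$ carries the measure $q_0u^d(T_i)_\#\mu_0$. Given $\tau\in\{\pm1\}^H$, replace it by $q_0u^d(T_i)_\#\mu_{\tau_ia_i}$.

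By (B.2), this changes either the density by $O(a_0)$ in $C^\alpha$ or the face by $O(a_0)$ in $C^\beta$. For small $a_0$, every sheet thus remains a closed manifold with reach and density bounded below. For large $L_0$ it satisfies Assumption 1, and so do its translates by vectors of length at most one.

The unassigned strata do not depend on $\tau$ and may receive extra Gaussian noise, specified below. Let $Q_\tau$ be the resulting mixture, and put $P_\tau=Q_\tau*\phi_t$. Let $\bar Q$ be the average of $Q_\tau$ over $\tau$. Then $Q_\tau=\bar Q+\sum_i\tau_i\nu_i$, where
$$\int\varphi\circ T_i^{-1}\,d\nu_i=\lambda q_0u^d\int\psi(v)\,\mathcal L_i\varphi(v)\,dv.\tag{B.3}$$
Here $\mathcal L_i\varphi(v)=\varphi(v,0)$ for density packets, and $\mathcal L_i\varphi(v)=\frac12\int_{-1}^1\partial_{w_1}\varphi(v,ra_i\psi(v)e)\,dr$ for geometric packets.

Let $\tau$ be uniform, and let $\mathcal I$ be its mutual information with the sample.

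**Lemma 14.** *If $\mathcal I\le H/4$, every estimator has average $L^1$ risk at least*
$$c\,\lambda G\sqrt{N}\big/\sqrt{\log(e/t)}$$
*over the family $(P_\tau)$, and average $W_1$ risk at least $t$ times this quantity.*

*Proof.* **Step 1: dual functions.** Choose real functions $\chi$ on $\mathbb R^d$ and $\eta$ on $\mathbb R^m$, with Fourier transforms in $C_c^\infty$, such that
$$\int\psi\chi=1,\qquad\eta(0)=\partial_1\eta(0)=1,\qquad\operatorname{supp}\hat\eta\subset\{|\xi_1|\ge1\}.$$
For example, take $\eta(w)=\eta_0(w)(\cos2w_1+\frac12\sin2w_1)$, where $\eta_0$ is even, $\eta_0(0)=1$ and $\hat\eta_0$ is supported in the unit ball.

Put $F(v,w)=\chi(v)\eta(w)$, and define the matrix $B$ by
$$\int F\circ T_i^{-1}\,d\nu_j=\lambda q_0u^dB_{ij}.$$
A direct computation gives $T_i^{-1}T_j(v,w)=(v+\delta_c,\ w+\delta_b+(\delta_\theta\cdot v)e)$, where
$$\delta_c=\frac{c_j-c_i}u,\qquad\delta_\theta=\frac ut(\theta_j-\theta_i),\qquad\delta_b=\frac{b_j-b_i+((\theta_j-\theta_i)\cdot c_j)e}t .$$
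By (B.3) and the rapid decay of $\chi$ and $\eta$, for every $q$,
$$|B_{ij}|\le C_q(1+|\delta_c|)^{-q}(1+|\delta_b|)^{-2q}(1+|\delta_\theta|)^{2q}.$$

For a second bound, express $\eta$ by Fourier inversion. The $v$-integral then has the phase $\xi_1\,\delta_\theta\cdot v$ with $|\xi_1|\ge1$. Its amplitude is $\psi(v)\chi(v+\delta_c)$, multiplied in the geometric case by a factor with uniformly bounded derivatives. Integration by parts gives
$$|B_{ij}|\le C_q(1+|\delta_c|)^{-q}(1+|\delta_\theta|)^{-4q}.$$
The geometric mean of the two bounds, with $q=D+1$, is
$$|B_{ij}|\le C\big[(1+|\delta_c|)(1+|\delta_\theta|)(1+|\delta_b|)\big]^{-D-1},$$
where $C$ does not depend on $\Lambda$.

Fix either $i$ or $j$. The other index is then determined by $(\delta_c,\delta_\theta,\delta_b)$. The first two entries lie in $\Lambda\mathbb Z^d$. Given them, $\delta_b$ lies in a translate of $\Lambda\mathbb Z^m$, which is $\Lambda\mathbb Z^m$ itself when $\delta_\theta=0$. So all off-diagonal row and column sums of $|B_{ij}|$ are $O(1/\Lambda)$. Also $B_{ii}=1+O(a_0)$. For large $\Lambda$ and small $a_0$ we conclude that
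$$\xi^\top B\xi\ge|\xi|^2/2\qquad\text{for all }\xi\in\mathbb R^H.\tag{B.4}$$

**Step 2: undoing the noise.** In the coordinates $T_i^{-1}$, the noise $tZ$ becomes $(tZ_x/u,\ Z_y-(\theta\cdot Z_x)e)$. Its covariance $\Gamma_i$ is bounded. Define $F_i$ by $\hat F_i(\xi)=\hat F(\xi)\exp(\xi^\top\Gamma_i\xi/2)$, and put $f_i=F_i\circ T_i^{-1}$. Then $f_i*\phi_t=F\circ T_i^{-1}$, and the $F_i$ form a bounded set of Schwartz functions.

For fixed $z$ and $\theta$, the points $T_i^{-1}z$ are distinct points of a translate of $\Lambda\mathbb Z^D$. Hence
$$S(z)=\sum_i\big(f_i^2+|t\nabla f_i|^2+|t^2\nabla^2f_i|^2\big)(z)$$
satisfies $S\le CN$. By (B.1), it also satisfies $\int S\le CHu^dt^m\le CN$.

Let $f_\tau=\sum_i\tau_if_i$ and $Y_\tau=\|f_\tau\|_\infty+t\|\nabla f_\tau\|_\infty$. For $q\ge D+1$, apply the Sobolev inequality on cubes of side $t$, followed by Khintchine's inequality. This gives
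$$\mathbb EY_\tau^q\le C^qq^{q/2}t^{-D}\int S^{q/2}\le t^{-D}(C'qN)^{q/2}.$$
Taking $q=D+1+\log(1/t)$ yields $\mathbb EY_\tau\le C\sqrt{N\log(e/t)}$.

**Step 3: the risk.** Let $\tau'$ be a conditionally independent draw from the posterior, and let $m_i$ be the posterior mean of $\tau_i$. Pinsker's inequality and independence of the signs give $\sum_i\mathbb Em_i^2\le2\mathcal I\le H/2$. So $U=|\tau-\tau'|^2$ satisfies
$$\mathbb EU=2\sum_i(1-\mathbb Em_i^2)\ge H .$$
Since $U\le4H$, it follows that $\mathbb E\sqrt U\ge\sqrt H/2$.

By (B.4),
$$\int(f_\tau-f_{\tau'})\,d(P_\tau-P_{\tau'})\ge\lambda q_0u^dU/2 .$$
Thus both $\|p_\tau-p_{\tau'}\|_1$ and $W_1(P_\tau,P_{\tau'})/t$ are at least $c\lambda u^dU/(Y_\tau+Y_{\tau'})$. By Cauchy–Schwarz,
$$\mathbb E\frac U{Y_\tau+Y_{\tau'}}\ge\frac{(\mathbb E\sqrt U)^2}{2\,\mathbb EY_\tau}\ge\frac H{8\,\mathbb EY_\tau}.$$
By the triangle inequality, the average risk of any estimator is at least half the expected distance between $P_\tau$ and $P_{\tau'}$. Since $Hu^d\asymp NG$, the lemma follows. ∎

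The next lemma bounds the information. Let $E_i=T_i([0,1]^d\times\{0\})$.

**Lemma 15.** *Suppose $\bar Q(B(z,Ct))\ge ct^d/G$ for all $z\in\bigcup_iE_i$. Then $\mathcal I\le C'nH\lambda^2u^dG$.*

*Proof.* Let $\bar p=\bar Q*\phi_t$ and $g_i=\nu_i*\phi_t$. Bound Kullback–Leibler divergence by $\chi^2$ divergence and average over the signs. This gives
$$\mathcal I\le n\sum_i\int g_i^2/\bar p .$$
Put $\delta(z)=\operatorname{dist}(z,E_i)/t$. The hypothesis gives
$$\bar p\ge c(Gt^m)^{-1}\exp(-(\delta+C)^2/2)\ge c'(Gt^m)^{-1}\exp(-2\delta^2/3).$$
By (B.3),
$$|g_i(z)|\le C\lambda u^dt^{-D}\int_{[0,1]^d}\exp\Big(-\frac{9|z-T_i(v,0)|^2}{20t^2}\Big)dv\le C\lambda t^{-m}\exp(-5\delta^2/12).$$
Since $u\ge t$, we have $\int\exp(-\delta^2/6)\,dz\le Cu^dt^m$. Hence $\int g_i^2/\bar p\le C\lambda^2u^dG$. ∎

**Choice of parameters.** Fix $k$ with $\Omega=\Omega_k>0$, a scale $t\in(0,1]$ with $t\ge\sigma$, and a maximizer $u$ in (3.1). Put
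$$\varepsilon=\tfrac12e_n(k,\Omega,t),\qquad k'=\max\{1,\lfloor k/2\rfloor\},$$
$$G^*=\min\{k',t^{-m}\},\qquad N^*=\max\{1,\ n\varepsilon^2u^d/G^*\}.$$
The second entry of (3.1) gives $n\varepsilon^2u^d\le k/4\le k'$. Hence $N^*G^*\le k'$, and $N^*>1$ forces $G^*=t^{-m}$. The other three entries then give
$$N^*\le(u/t)^d,\qquad\varepsilon\sqrt{N^*}\le\Omega A.\tag{B.5}$$

Let $J$ be maximal with $(4J+1)^m\le G^*$, and let $J'=\lfloor(N^*)^{1/d}/(8d\Lambda)\rfloor$. Then $cG^*\le G\le G^*$ and $cN^*\le N\le N^*$. If $J'>0$, then $G^*=t^{-m}$, so $t(J+2)>1/4$. Also $|\theta|_\infty\le1/(8d)$ by (B.5). Thus (B.1) holds.

**Assignment of the weights.** We claim that for every $S\le k$ there are $S$ disjoint sets of strata, each of weight at least $\mu=\Omega_S/(2S)$.

Use the truncated weights $\min\{\omega_j,\omega_S\}$. They sum to $2S\mu$, and each is at most $2\mu$. If an unused one is at least $\mu$, take it alone. Otherwise, collect unused ones until their sum first reaches $\mu$. Each set uses truncated mass at most $2\mu$, so $S$ sets can be formed.

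If $k\ge2$, apply the claim with $S=2NG\le k$, and assign the $NG$ lightest sets to the sheets. At least half of the layer's mass remains unassigned. If $k=1$, then $NG=1$, and we assign the whole layer to the single sheet. In both cases $\pi_{\theta,b}\ge\Omega/(4NG)$.

Put $\lambda=c_1\varepsilon/(G\sqrt N)$. By (B.5), condition (B.2) holds when $c_1\le a_0/4$.

**The hypothesis of Lemma 15.** Suppose first that $\Omega\ge c_0$, which covers $k=1$ and equal weights. Let $z\in E_i$. By (B.1), for each of the $N$ slopes some sheet of that slope passes within $Ct$ of $z$. For every $\tau$, this sheet gives $B(z,Ct)$ mass at least $c\pi_{\theta,b}t^d$. Summing over the slopes gives $ct^d/G$. No extra noise is needed in this case.

Otherwise $k\ge2$. Give all unassigned strata of the layer the law $Q_0$ and extra noise $\mathcal N(0,R^2I_D)$, where $R=t(J+1)\le1$. Their total mass is at least $c_0/2$. Every point of $E_i$ has $x\in[0,2]^d$ and $|y|\le CR$. So $Q_0*\phi_R\ge cR^{-m}\ge c/(Gt^m)$ within distance $t$ of $E_i$, and the hypothesis holds again.

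**Conclusion.** Each $P_\tau$ belongs to $\mathcal P(\omega,\sigma)$. Since $NG\gtrsim n\varepsilon^2u^d$, Lemma 15 gives
$$\mathcal I\le Cc_1^2H\,\frac{n\varepsilon^2u^d}{NG}\le\frac H4$$
for small $c_1$. Lemma 14 now bounds the $L^1$ risk below by $c\varepsilon/\sqrt{\log(e/t)}$, and the $W_1$ risk by $t$ times this.

Optimize over the layer and over $k$. For $L^1$, take $t=\sigma$. For $W_1$, optimize over $t\ge\sigma\vee n^{-1}$. By (3.2), the scales below $1/n$ are dominated by $t=1$. ∎

## Appendix C. Proofs for Section 5

We use two facts repeatedly. The first concerns formula (3.1). Since $tA\le u^{\alpha+1}$,
$$t\min\Big\{\Omega A,\sqrt{k/(nu^d)}\Big\}\le\min\Big\{\Omega u^{\alpha+1},\ u^{1-d/2}\sqrt{k/n}\Big\},\tag{C.1}$$
with equality at $t=u$. For $d\ge2$, a weighted geometric mean bounds the right side by $\Omega^{1-2\kappa}(k/n)^\kappa$. Moreover, when $kt^m\le1$, the last two entries of (3.1) are redundant. Indeed, the fourth is at least the second, and the third is at least the geometric mean of the first two.

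The second fact removes the noise from the construction in Appendix B.

**Lemma 16.** *Use that construction without extra noise. Let both the sampling law and the target be $Q_\tau*\mathcal N(0,\sigma^2I_D)$, where $0\le\sigma\le t$. Then the $W_1$ bound of Lemma 14 still holds whenever $\mathcal I\le H/4$. Always $\mathcal I\le n$, and for density packets $\mathcal I\le CnH\lambda^2u^d/\min_i\pi_i$.*

*Proof.* Convolution contracts $W_1$, so the distances in Step 3 of Lemma 14 can only increase. By data processing,
$$\mathcal I\le n\sum_i\int(d\nu_i/d\bar Q)^2\,d\bar Q .$$
Let $\bar\nu_i$ be the average of the two weighted versions of packet $i$. It has mass $\pi_iq_0u^d$, and $\sum_i\bar\nu_i\le\bar Q$. We always have $|\nu_i|\le\bar\nu_i$, and for density packets $|\nu_i|\le a_i\bar\nu_i$. The two bounds follow. ∎

In particular, suppose $N=1$, $\Omega\ge c_0$ and the packets are density packets. Then $\pi_i\gtrsim1/G$, and Lemma 16 reproduces the bound of Lemma 15. The lower bound is then valid at every known noise level $\sigma\le t$.

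### C.1 Proof of Corollary 9

Make each stratum its own layer, so that $k=1$ and $\Omega\asymp1$. By (C.1), the contribution of a layer to $r_n$ is of order
$$\sup_{\sigma\le u\le1}\min\{u^{\alpha+1},u^{1-d/2}n^{-1/2}\}.$$
This equals $n^{-1/2}$ for $d=1$, and $\min\{n^{-\kappa},\sigma^{1-d/2}n^{-1/2}\}$ for $d\ge2$. It is attained at some $t=u\ge\sigma\vee n^{-1}$, with density packets and $N=1$. Theorem 6 and Lemma 16 complete the proof. ∎

### C.2 Proof of Corollary 10

Put $h=(K/n)^{1/(2\alpha+d)}$. Then $K\le K_1$ is equivalent to $Kh^m\le1$.

**(i)** The upper bound follows from (C.1). It is attained at $t=u=h$, with density packets and $N=1$. Lemma 16 therefore covers noiseless data.

**(ii)** Let $S=\sqrt{K/(nu^d)}$. The third entry of (3.1) equals $(AS)^{1/2}(Kt^m)^{-1/4}$. For $p\in(0,1)$ and $q=\min\{p,1-p\}$, weighted geometric means bound the minimum in (3.1) by
$$A^pS^{1-p}\max\{1,Kt^m\}^{-q/2}.$$
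Take $p=d/(2\alpha+d)$ if $A=u^\alpha$, and $p=d/(2\beta+d)$ if $A=u^\beta/t$. Then $tA^pS^{1-p}$ equals, respectively,
$$t\,h^\alpha\qquad\text{or}\qquad(t^2K/n)^{\beta/(2\beta+d)} .$$
The hypothesis on $m$ gives $mq/2\ge1$ in the first case and $mq/2\ge1-p$ in the second. Both bounds are therefore largest at $t=K^{-1/m}$, which proves the upper bound.

At this value of $t$, only $A$ and $S$ matter in (3.1). The choice $u=\min\{h,t^{1/\beta}\}$ gives at least the first term of the rate. The choice $u=(t^2K/n)^{1/(2\beta+d)}$ gives at least the second. Both lie in $[t,t^{1/\beta}]$, because $K_1\le K\le K_2$ and $\alpha\le\beta-1$.

**(iii)** The hypothesis gives $\alpha(m-2)\ge d$ and $m\ge4$. Hence $s(d_\infty-2)\ge d-d/\beta$, which is equivalent to $(1+s)/(D+2s)\ge1/d_\infty$. The upper bound now follows from that of Theorem 11, proved below.

For the noiseless lower bound, take $t=c_2n^{-1/d_\infty}$, $u=t^{1/\beta}$, geometric packets and $N=1$. Let $J$ be maximal with $G\le K_2$. Use $G$ equal weights and $\lambda=a_0/G$. Then $H\gtrsim c_2^{-d/\beta}n$, so $H\ge4n\ge4\mathcal I$ for small $c_2$. Lemma 16 gives risk at least $ct/\sqrt{\log n}$. ∎

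### C.3 Proof of Theorem 11

**Upper bound.** For every $\omega$, we have $\varepsilon_n(\omega,t)\le\varepsilon:=e_n(\infty,1,t)$, where the second entry of (3.1) is omitted. Let $u$ attain this value.

Assume first that $\alpha>0$, and put $b=(d-d/\beta)/\alpha$. Since $\alpha\le\beta-1$, we have $b\ge d/\beta$. We claim that $t^{d/\beta}u^{-d}\le A^{-b}$. If $A=u^\alpha$, this follows from $t\le u$. If $A=u^\beta/t$, the left side equals $A^{-d/\beta}$.

The third entry of (3.1), together with $\varepsilon\le A\le1$, now gives
$$nt^{d_\infty}\le A^2\varepsilon^{-4}\,t^{d/\beta}u^{-d}\le A^{2-b}\varepsilon^{-4}\le\varepsilon^{-\max\{4,\,2+b\}} .$$
Put $p=s/(2s+d-d/\beta)$, which equals $1/\max\{4,2+b\}$. We have shown that
$$t\varepsilon\le t\min\big\{1,\ (nt^{d_\infty})^{-p},\ (nt^D)^{-1/2}\big\}.$$
This also holds for $\alpha=0$, with $p=0$.

Let $t_-=n^{-1/d_\infty}$ and $t_+=n^{-1/(D+2s)}$. For $t\le t_-$, the first bound is at most $t_-$. On $[t_-,t_+]$, the second bound is monotone, with endpoint values $t_-$ and $t_+^{1+s}$. For $t\ge t_+$, the third bound is at most $t_+^{1+s}$, because $D\ge2$. Hence $r_n(\omega,0)\le\max\{t_-,t_+^{1+s}\}$, and Theorem 6 applies.

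**Lower bound with noise.** Take $n$ equal weights and $k=n$, so that the second entry of (3.1) is at least one. The value $t_-$ is attained at $t=t_-$ and $u=t^{1/\beta}$. The value $t_+^{1+s}$ is attained at $t=t_+$, with $u=t$ if $s=\alpha$ and with $u=t^{1/\beta}$ otherwise. Appendix B gives the lower bound on a family $Q_\tau*\phi_t$, where $Q_\tau$ is a noiseless mixture and $t\le n^{-1/(2D)}$.

**Removing the noise.** Suppose an estimator has risk at most $R$ on all finite noiseless mixtures. Projecting onto $B(0,L)$ does not increase this risk, so we may assume that its output is supported there.

Let $P_\tau^\circ$ be obtained from $Q_\tau*\phi_t$ by conditioning the noise to have length at most one. It is a continuous mixture of translated strata, all of which satisfy Assumption 1. Draw $K$ independent strata from its mixing distribution, and let $Q^{(K)}$ be their equal-weight mixture.

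By the law of large numbers, $\mathbb EW_1(Q^{(K)},P_\tau^\circ)\to0$ as $K\to\infty$. Outside an event of probability at most $n^2/K$, the $n$ observations from $Q^{(K)}$ come from distinct draws. Given that they do, and averaging over the strata, their joint law is $(P_\tau^\circ)^{\otimes n}$. The loss is bounded, so letting $K\to\infty$ shows that the risk at $P_\tau^\circ$ is at most $R$.

Finally, $t\le n^{-1/(2D)}$, so Gaussian tails make $P_\tau^\circ$ and $Q_\tau*\phi_t$ differ by $O(n^{-2})$ in both total variation and $W_1$. The risk at $Q_\tau*\phi_t$ is therefore at most $R+C/n$. Comparison with the lower bound for the noisy family proves the theorem. ∎

### C.4 Proof of Corollary 12

Here $\Omega_k\asymp k^{1-\zeta}$. By (C.1), the index $k$ contributes at most
$$Cn^{-\kappa}k^{\kappa-(\zeta-1)(1-2\kappa)}$$
to $r_n$. The exponent of $k$ is nonpositive exactly when $\zeta\ge1+(\alpha+1)/(d-2)$.

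This bound is attained, up to a constant, at $t=u=(k/(n\Omega_k^2))^{1/(2\alpha+d)}$ whenever $ku^m\le1$. That condition holds for $k=1$. It also holds for $k=\lfloor n^\eta\rfloor$ when $\eta>0$ is small and $n$ is large. Theorems 6 and 7 give the first two assertions.

With labels, apply Theorem 6 separately to the $n_k$ observations of each component, using $\delta_0$ if $n_k<3$. Combine the estimates with the weights $n_k/n$. Up to logarithms, the risk is at most
$$\sum_k\frac{\mathbb E\,n_k^{1-\kappa}}n+\sum_k\mathbb E\Big|\frac{n_k}n-\omega_k\Big|\le Cn^{-\kappa}\sum_k\omega_k^{1-\kappa}.$$
Here we used Jensen's inequality, the bound $\mathbb E|n_k/n-\omega_k|\le\min\{2\omega_k,\sqrt{\omega_k/n}\}$, and $\kappa\le1/2$. The last series converges when $\zeta>1/(1-\kappa)=1+(\alpha+1)/(d+\alpha-1)$. ∎
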